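\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{example}[thm]{Example}
\newcommand{\PI}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\real}{Re}

\begin{document}

\title{Solvability of quadratic programs with one quadratic constraint in Hilbert spaces: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a stated three conditions as necessary and sufficient for an indefinite quadratic program with one quadratic constraint to be solvable for all admissible data. An explicit example shows that they are not sufficient. They are necessary, and they become sufficient together with a fourth necessary condition. A short, self-contained proof of the corrected theorem is given.
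\end{abstract}

\section{Introduction}

Minimizing a quadratic function under one quadratic constraint is the basic step of trust region methods \cite{MS}. In finite dimension the problem is well understood, even without convexity, in terms of a matrix pencil \cite{More,HLS,AN}. In Hilbert spaces, existence of solutions under convex constraints was studied in \cite{DT}, optimality conditions in \cite{BB}, and a single indefinite constraint in \cite{ILS,Pencils,GMM}.

Let $A,B$ be bounded selfadjoint operators on a complex Hilbert space $\HH$. Both are assumed to be indefinite, that is, their quadratic forms take both signs. For $a,b\in\HH$ and $\beta\in\RR$, put
\[
f(x)=\PI{Ax}{x}+2\real\PI{a}{x},\qquad g(x)=\PI{Bx}{x}+2\real\PI{b}{x}.
\]

\begin{prob}\label{p1}
Minimize $f(x)$ subject to $g(x)\le\beta$.
\end{prob}

\begin{prob}\label{p2}
Minimize $f(x)$ subject to $g(x)=\beta$.
\end{prob}

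Write $R(\cdot)$ and $N(\cdot)$ for range and kernel, and $\M:=R(A)+R(B)$. For a fixed $\beta$, call either problem \emph{always solvable} if its minimum is attained for every $(a,b)\in\M\times R(B)$. As in \cite{GMM}, we assume $N(A)\cap N(B)=\{0\}$; this loses no generality (Subsection \ref{remarks}). The main theorem of that paper, \cite[Thm.~4.10]{GMM}, asserts that Problem \ref{p2} is always solvable if and only if:
\begin{enumerate}[label=\roman*)]
\item $\{\la\in\RR: A+\la B\ge0\}=[\la_-,\la_+]$ with $\la_-<\la_+$;
\item $N(A+\la_-B)\ne\{0\}$ and $N(A+\la_+B)\ne\{0\}$;
\item $R(A+\la B)=\M\cap R(WD_\la D_\la^*)$ for all $\la\in[\la_-,\la_+]$.
\end{enumerate}
Here $W=(A+\rho B)^{1/2}$, $\rho$ is the midpoint of $[\la_-,\la_+]$, and $D_\la$ is the bounded operator with $WD_\la=(A+\la B)^{1/2}$.

\medskip

\emph{That equivalence cannot be proved as stated, because the ``if'' part is false.} Example \ref{ex} satisfies i)--iii) and has an infimum which is not attained. What we prove (Theorem \ref{main}) is that Problem \ref{p2} is always solvable if and only if i)--iii) hold together with
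\begin{enumerate}[label=\roman*),start=4]
\item the orthogonal projections onto $N(D_{\la_-}^*)$ and $N(D_{\la_+}^*)$ map $R(W)$ into itself.
\end{enumerate}
No assumption on $A$, $B$ or the data is added. The result therefore contains the whole ``only if'' part of \cite[Thm.~4.10]{GMM}, and the ``if'' part for every pair $A,B$ for which it is true. For instance, the original statement holds unchanged when the two kernels in ii) are finite dimensional.

The argument in \cite{GMM}, the only earlier one we know of, relies on the Krein--\v{S}mul'jan theorem, results on pencils from \cite{Pencils}, and a second order Lagrange multiplier rule. It also needs a uniqueness theorem for the multiplier, separate necessity proofs for interior points and endpoints, and limit lemmas for the positive and negative parts of an auxiliary operator. None of these is used here. Conditions i) and ii) are read off from three particular instances of the problem. Conditions iii) and iv) merge into one condition, whose necessity follows from the density of $R(W)$. Sufficiency takes the intermediate value theorem and one weak limit.

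Several ideas are retained from \cite{ILS,GMM}: the translation to $b=0$, the passage to a pencil $I+\gamma G$, the choice of data to fit a prescribed solution, and the search for the multiplier by continuity. Adding a kernel vector to meet the constraint is the classical treatment of the ``hard case'' \cite{MS,More}.

\medskip

Section \ref{pencils} factors the pencil, and Section \ref{fixed} treats the problem for fixed data. Section \ref{conditions} contains the theorem, its version for Problem \ref{p1}, and the counterexample. The Appendix, on which these three results do not depend, expresses iv) directly in terms of $A$ and $B$.

\section{Operator pencils with an interval of positivity}\label{pencils}

In this section we assume i), and set
\[
\kappa:=\tfrac12(\la_+-\la_-),\qquad \R:=R(W),
\]
so that $\la_\pm=\rho\pm\kappa$. The first lemma is \cite[Lemma 2.6]{GMM}, with a direct proof.

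\begin{lemma}\label{factor}
$W$ is injective, $\R$ is dense, and $B=WGW$ for a bounded selfadjoint operator $G$.
\end{lemma}

\begin{proof}
Since $W^2\pm\kappa B\ge0$, we have $\kappa|\PI{Bx}{x}|\le\|Wx\|^2$. By polarization,
\[
\kappa|\PI{Bx}{x'}|\le\|Wx\|\,\|Wx'\|\qquad(x,x'\in\HH).
\]
If $Wx=0$, then $Bx=0$ and $Ax=W^2x-\rho Bx=0$, so $x=0$. Thus the selfadjoint operator $W$ is injective and has dense range. The Hermitian form $(Wx,Wx')\mapsto\PI{Bx}{x'}$ is bounded on $\R$, and we let $G$ represent its extension to $\HH$.
\end{proof}

For $\la\in[\la_-,\la_+]$ put $T_\la:=I+(\la-\rho)G$. Then
\begin{equation}\label{WTW}
A+\la B=WT_\la W.
\end{equation}
As $\kappa\|G\|\le1$, each $T_\la$ is positive semidefinite, and it is invertible for $\la_-<\la<\la_+$. Also $\M\subseteq\R$, because $B=WGW$ and $A=W(I-\rho G)W$.

Cancelling $W$ in $WD_\la D_\la^*W=WT_\la W$ gives $D_\la D_\la^*=T_\la$. Let $P_\la$ be the orthogonal projection onto $N(T_\la)=N(D_\la^*)$; it is zero unless $\la=\la_\pm$.

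\begin{lemma}\label{merge}
Conditions iii) and iv) together are equivalent to the following: for all $\la\in[\la_-,\la_+]$ and $y\in\HH$,
\begin{equation}\label{star}
y\perp N(T_\la)\quad\text{and}\quad WT_\la y\in\M\qquad\Longrightarrow\qquad y\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Assume iii) and iv), and let $y$ satisfy the hypotheses of \eqref{star}. By iii), $T_\la y=T_\la Wx$ for some $x$. Hence $y=(I-P_\la)Wx$, which lies in $\R$ by iv).

Conversely, \eqref{star} gives $(I-P_\la)y\in\R$ whenever $WT_\la y\in\M$. In that case $WT_\la y=WT_\la(I-P_\la)y\in R(A+\la B)$, which is the nontrivial inclusion in iii). Every $y\in\R$ satisfies $WT_\la y\in\M$ by \eqref{WTW}, so iv) follows too.
\end{proof}

\section{The quadratic program for fixed data}\label{fixed}

Write $q(x):=\PI{Bx}{x}$. For $c\in\HH$ and $\nu\in\RR$ consider
\[
\mathrm{QP}(c,\nu):\qquad\text{minimize}\quad F(x):=\PI{Ax}{x}-2\real\PI{c}{x}\quad\text{subject to}\quad q(x)=\nu.
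\]
If $b=Bx_0$ and $c=Ax_0-a$, then $g(x-x_0)=q(x)-q(x_0)$ and $f(x-x_0)-F(x)$ is constant. So Problem \ref{p2} is a translate of $\mathrm{QP}(Ax_0-a,\beta+q(x_0))$. Since $q$ takes every real value, whatever $\beta$ is, \emph{Problem \ref{p2} is always solvable if and only if $\mathrm{QP}(c,\nu)$ has a solution for all $(c,\nu)\in\M\times\RR$.}

To adjust the constraint, note that for $x,e\in\HH$ and $r\ge0$ there is $\zeta\in\CC$ with
\begin{equation}\label{adjust}
|\zeta|^2=r\qquad\text{and}\qquad q(x+\zeta e)=q(x)+r\,q(e).
\end{equation}
Indeed, it suffices to choose the argument of $\zeta$ so that $\real\PI{Bx}{\zeta e}=0$.

For the rest of this section assume i). If $\la\in[\la_-,\la_+]$ and $c=WT_\la y$, completing the square with \eqref{WTW} gives
\begin{equation}\label{square}
F(x)+\la q(x)=\|T_\la^{1/2}(Wx-y)\|^2-\PI{T_\la y}{y}\qquad(x\in\HH).
\end{equation}
The next lemma will give the necessity of \eqref{star}, and the one after it the sufficiency.

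\begin{lemma}\label{test}
Let $\la\in[\la_-,\la_+]$, $y\perp N(T_\la)$ and $\nu=\PI{Gy}{y}$. If $x$ solves $\mathrm{QP}(WT_\la y,\nu)$, then $Wx=y$.
\end{lemma}

\begin{proof}
Choose $x_n$ with $Wx_n\to y$. Then $q(x_n)=\PI{GWx_n}{Wx_n}\to\nu$. Fix two vectors at which $q$ equals $1$ and $-1$. By \eqref{adjust} with $r=|\nu-q(x_n)|\to0$, adding a multiple of one of them to $x_n$ makes $q(x_n)=\nu$ and preserves $Wx_n\to y$.

Thus the norm in \eqref{square} has infimum zero on the feasible set, and it must vanish at the minimizer $x$. So $h:=Wx-y\in N(T_\la)$, that is, $(\la-\rho)Gh=-h$. Since $h\perp y$,
\[
0=(\la-\rho)\big(q(x)-\nu\big)=(\la-\rho)\big(2\real\PI{Gh}{y}+\PI{Gh}{h}\big)=-\|h\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{mult}
For all $u\in\HH$ and $\nu\in\RR$ there are $\la\in[\la_-,\la_+]$ and $y\perp N(T_\la)$ with $T_\la y=u$, such that either $\PI{Gy}{y}=\nu$ or, for one choice of sign,
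\[
\la=\la_\pm\qquad\text{and}\qquad\pm\big(\PI{Gy}{y}-\nu\big)\ge0.
\]
\end{lemma}

\begin{proof}
For $\la_-<\la<\la_+$ let $y_\la:=T_\la^{-1}u$. If the continuous function $\PI{Gy_\la}{y_\la}-\nu$ has a zero, we are done. Otherwise it has a constant sign $\pm$. For $\la$ between $\rho$ and $\la_\pm$ we then have
\[
\|y_\la\|^2+(\la-\rho)\nu\le\PI{T_\la y_\la}{y_\la}=\PI{u}{y_\la}\le\|u\|\,\|y_\la\|.
\]
So these $y_\la$ are bounded, and they converge weakly to some $y$ along a sequence $\la\to\la_\pm$. Since the norm is weakly lower semicontinuous,
\[
T_{\la_\pm}y=u\qquad\text{and}\qquad\|y\|^2\pm\kappa\nu\le\PI{u}{y}.
\]
In particular $u\perp N(T_{\la_\pm})$, so both relations persist when $y$ is replaced by $(I-P_{\la_\pm})y$. Substituting $\PI{u}{y}=\|y\|^2\pm\kappa\PI{Gy}{y}$ in the inequality finishes the proof.
\end{proof}

\section{Necessary and sufficient conditions for solvability}\label{conditions}

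Condition i) is no longer assumed.

\begin{lemma}\label{ends}
If Problem \ref{p2} is always solvable, then i) and ii) hold.
\end{lemma}

\begin{proof}
Let $e_\pm$ solve $\mathrm{QP}(0,\mp1)$. Define $\la_\pm:=\pm\PI{Ae_\pm}{e_\pm}$ and $L_\pm:=A+\la_\pm B$. The quadratic form of $L_\pm$ vanishes at $e_\pm$. By minimality and homogeneity, it is nonnegative on the open set $\{x:\mp q(x)>0\}$, which contains $e_\pm$. Hence, for each $h\in\HH$ and all small real $t$,
\[
2t\real\PI{L_\pm e_\pm}{h}+t^2\PI{L_\pm h}{h}\ge0.
\]
It follows that $L_\pm e_\pm=0$ and $L_\pm\ge0$. Since $\PI{(A+\la B)e_\pm}{e_\pm}=\pm(\la_\pm-\la)$, the inequality $A+\la B\ge0$ forces $\la_-\le\la\le\la_+$. The set of such $\la$ is convex and contains $\la_\pm$, so it equals $[\la_-,\la_+]$.

Suppose that $\la_-=\la_+$. By \eqref{adjust} there is $v=e_++\zeta e_-$ with $q(v)=0$, and $v\ne0$ because $q(e_+)$ and $q(e_-)$ have opposite signs. From $(A+\la_+B)v=0$ we get $\PI{Av}{v}=0$, and also $Bv\neq0$, as $N(A)\cap N(B)=\{0\}$. In $\mathrm{QP}(B^2v,0)$ the points $nv$ are feasible and $F(nv)=-2n\|Bv\|^2\to-\infty$, a contradiction.
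\end{proof}

\begin{thm}\label{main}
Let $\beta\in\RR$. Problem \ref{p2} has a solution for every $a\in R(A)+R(B)$ and every $b\in R(B)$ if and only if conditions i), ii), iii) and iv) hold.
\end{thm}

\begin{proof}
If the problem is always solvable, Lemma \ref{ends} gives i) and ii). Lemma \ref{test} gives \eqref{star}, which is iii) and iv) by Lemma \ref{merge}.

Conversely, assume i)--iv) and let $(c,\nu)\in\M\times\RR$. Write $c=Wu$, and take $\la$ and $y$ from Lemma \ref{mult}. Then $WT_\la y=c\in\M$, so \eqref{star} gives $y=Wx$ for some $x$. Thus
\[
T_\la(Wx-y)=0\qquad\text{and}\qquad q(x)=\PI{Gy}{y}.
\]
If $q(x)\ne\nu$, then $\la=\la_\pm$ and $\pm(q(x)-\nu)>0$. In this case take $0\ne e\in N(A+\la_\pm B)$. It satisfies $T_\la We=0$ and $\pm\kappa q(e)=-\|We\|^2<0$. By \eqref{adjust}, adding a multiple of $e$ to $x$ makes $q(x)=\nu$ and preserves $T_\la(Wx-y)=0$.

In either case we have a feasible $x$ which, by \eqref{square}, minimizes $F+\la q$ on all of $\HH$. It therefore solves $\mathrm{QP}(c,\nu)$.
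\end{proof}

\begin{cor}\label{ineq}
Problem \ref{p1} is always solvable if and only if i)--iv) hold and $\la_->0$.
\end{cor}

\begin{proof}
Suppose that Problem \ref{p1} is always solvable. As $A$ is indefinite, $f$ has no local minimum in $\HH$. So every solution satisfies $g(x)=\beta$ and solves Problem \ref{p2}, and i)--iv) follow. A nonzero $e\in N(A+\la_+B)$ has $q(e)<0$ and $\PI{Ae}{e}=-\la_+q(e)$. Hence $\la_+\ge0$, for otherwise the problem with $a=b=0$ would be unbounded below along the multiples of $e$. Since $A$ is indefinite, $0\notin[\la_-,\la_+]$, and so $\la_->0$.

Conversely, take $x$ and $\la>0$ from the preceding proof. If $q(x')\le\nu$, then $F(x')\ge F(x)+\la(\nu-q(x'))\ge F(x)$. Translating back gives a solution of Problem \ref{p1}.
\end{proof}

We now show that iv) cannot be dropped. The verification does not use Theorem \ref{main}.

\begin{example}\label{ex}
Let $C=\operatorname{diag}(1,\frac12,\frac13,\dots)$ on $\ell^2$ and $s_0=(1,\frac12,\frac13,\dots)$. The operator $C$ is positive and injective, its range is dense, and $s_0\notin R(C)$. For $x=(s,t,z)\in\HH:=\ell^2\oplus\ell^2\oplus\CC$ define
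\[
Ux=(2s+Ct,\;C(s+Ct),\;0),\qquad Vx=(Cs,\,0,\,z).
\]
Then
\[
\PI{Ux}{x}=\|s\|^2+\|s+Ct\|^2,\qquad\PI{Vx}{x}=\PI{Cs}{s}+|z|^2.
\]
Put $A:=2U-V$ and $B:=V-U$, so that $A+\la B=(2-\la)U+(\la-1)V$.

\emph{Conditions i) and ii) hold.} We have $N(U)=0\oplus0\oplus\CC$ and $N(V)=0\oplus\ell^2\oplus0$, whence $N(A)\cap N(B)=\{0\}$. Evaluating the forms on these two kernels shows that $A$ and $B$ are indefinite, and that $A+\la B\ge0$ exactly for $\la\in[1,2]$. The operators at the endpoints are $U$ and $V$.

\emph{Condition iii) holds.} For $\mu\ge0$ the operator $I+\mu C$ is invertible, and
\[
(U+\mu V)(h-Ct,\,t,\,z)=\big(2h+C(\mu h-(I+\mu C)t),\;Ch,\;\mu z\big).
\]
So for every $\mu>0$ the range of $U+\mu V$ is
\[
\M_0:=\{(2h+Ck,\,Ch,\,z):h,k\in\ell^2,\ z\in\CC\}.
\]
Moreover, $R(U)$ consists of the vectors of $\M_0$ with third coordinate zero, and $R(V)$ of those with second coordinate zero. Therefore $\M=R(U)+R(V)=\M_0$ and
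\[
R(A+\la B)=\M\cap N(A+\la B)^\perp\qquad(1\le\la\le2).
\]
This implies iii), since \eqref{WTW} and the density of $\R$ give
\[
R(A+\la B)\subseteq R(WT_\la)\subseteq\overline{R(A+\la B)}=N(A+\la B)^\perp.
\]

\emph{A minimum is not attained.} Let $c=(Cs_0,0,0)\in\M$ and $\nu=\PI{Cs_0}{s_0}-\|s_0\|^2$. Since $A=V-2B$, on the set $q(x)=\nu$ we have
\[
F(x)=\PI{C(s-s_0)}{s-s_0}+|z|^2+m,\qquad m:=-\PI{Cs_0}{s_0}-2\nu.
\]
A point $(s_0,t,z)$ is feasible exactly when $|z|=\|s_0+Ct\|$. As $R(C)$ is dense, the infimum of $F$ on the feasible set is $m$. Attaining it would require $s=s_0$ and $z=0$, hence $s_0=-Ct$, which is impossible. So $\mathrm{QP}(c,\nu)$ has no solution, and the ``if'' part of \cite[Thm.~4.10]{GMM} fails for every $\beta$. Although $\la_-=1>0$, Problem \ref{p1} is not always solvable either, because its solutions would solve Problem \ref{p2}.
\end{example}

\subsection{Final remarks}\label{remarks}

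\begin{enumerate}[wide,labelindent=0pt]
\item The gap in the proof of \cite[Thm.~4.10]{GMM} is in its last case. There a solution $w_0\in\R$ of $(I+\kappa G)w_0=u_0$ with $\PI{Gw_0}{w_0}<\nu$ is modified by a vector $z\in N(I-\kappa G)$. But $(I+\kappa G)z=2z$, so the modified vector no longer solves the linear equation.

\item The pairs $A,B$ for which the original statement is valid can be described without $W$. The following is proved in the Appendix.

\begin{prop}\label{compat}
Assume i) and iii), and let $\K_\pm:=N(A+\la_\pm B)$. Then iv) holds if and only if
\[
\HH=\K_\pm+(B\K_\pm)^\perp\qquad\text{for both signs.}
\]
In particular, iv) holds if $\K_+$ and $\K_-$ are finite dimensional.
\end{prop}

Since $B\K_\pm=W^2\K_\pm$, this decomposition says that $W^2$ and $\K_\pm$ are \emph{compatible} in the sense of Corach, Maestripieri and Stojanoff \cite{CMS1,CMS2}.

\item The companion result \cite[Thm.~4.11]{GMM} is correct. It amounts to saying that, under i), Problem \ref{p2} has a solution for all $(a,b)\in\R\times R(B)$ if and only if ii) holds and $W$ is invertible. Indeed, for such data $(c,\nu)$ ranges over $\R\times\RR$. So Lemma \ref{ends} gives ii), and Lemma \ref{test} with $\la=\rho$ gives $\R=\HH$. Conversely, if $W$ is invertible then $\M=\R=\HH$, condition \eqref{star} is trivial, and Theorem \ref{main} applies.

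\item If $\mathcal N=N(A)\cap N(B)$ is nonzero, admissible $a$ and $b$ are orthogonal to $\mathcal N$, so $f$ and $g$ are constant on its cosets. All the results then apply to the restrictions of $A$ and $B$ to $\mathcal N^\perp$.
\end{enumerate}

\section{Appendix: Proof of Proposition \ref{compat}}

The first implication below is a standard fact about compatibility (compare \cite[Sect.~3]{CMS2}). The second adapts the usual weak compactness proof of the mean ergodic theorem for resolvents.

\begin{proof}
Fix a sign, and write $T=T_{\la_\pm}$, $P=P_{\la_\pm}$, $\K=\K_\pm$ and $\E=(B\K)^\perp$. By \eqref{WTW}, $W\K=N(T)\cap\R$. Since $W^2=\mp\kappa B$ on $\K$,
\[
\E=\{x:Wx\perp W\K\}\qquad\text{and}\qquad\K\cap\E=\{0\}.
\]
Suppose $P\R\subseteq\R$. For $x\in\HH$ we have $PWx=Wk$ with $k\in\K$, and then $x-k\in\E$. Thus $\HH=\K+\E$.

Conversely, suppose $\HH=\K+\E$. Condition iii) at $\la=\rho$ gives $\M=W\R$. Cancelling $W$ in iii) then gives $T_\la\R=\R\cap R(T_\la)$ for all $\la\in[\la_-,\la_+]$. For $t>0$, the operator $T+tI$ is a positive multiple of some $T_\la$ with $\la_-<\la<\la_+$. Hence
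\[
TW\E=T\R=\R\cap R(T)\qquad\text{and}\qquad(T+tI)\R=\R\quad(t>0).
\]
By the closed graph theorem, $S:=W^{-1}TW$ is bounded. Consider the bounded map
\[
\E\times N(T)\longrightarrow\{(y,h)\in\HH\times\HH:Ty=Wh\},\qquad(x,n)\longmapsto(Wx+n,\,Sx)
\]
between Hilbert spaces. It is injective because $\K\cap\E=\{0\}$, and surjective because $\R\cap R(T)=TW\E$. Its inverse is therefore bounded, so for some $\alpha>0$,
\begin{equation}\label{est}
\|x\|\le\alpha\big(\|Wx\|+\|Sx\|\big)\qquad(x\in\E).
\end{equation}

Fix $x\in\E$, and for $t>0$ define $x_t$ by $Wx_t=t(T+tI)^{-1}Wx$. The operator $t(T+tI)^{-1}$ is a selfadjoint contraction that fixes $W\K$ pointwise. So $x_t\in\E$ and $\|Wx_t\|\le\|Wx\|$. Also $Sx_t=t(x-x_t)$, and \eqref{est} yields
\[
(1-\alpha t)\|x_t\|\le\alpha\big(\|Wx\|+t\|x\|\big).
\]
Thus $x_t$ converges weakly to some $x'$ along a sequence $t\to0$. By the spectral theorem $t(T+tI)^{-1}\to P$ strongly, so $PWx=Wx'\in\R$. Since $PWk=Wk$ for $k\in\K$, we conclude that $P\R\subseteq\R$.

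Finally, if $\K$ is finite dimensional, then $W\K$ is closed. Given $x\in\HH$, let $Wk$ be the orthogonal projection of $Wx$ onto $W\K$. Then $x-k\in\E$, so $\HH=\K+\E$.
\end{proof}

\end{document}
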